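# On the Convergence of Autoregressive Approximations of Stationary Time Series with Spectral Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite order autoregressive (AR) approximations of a stationary time series are known to have convergent spectral densities when the covariance is summable and the spectral density vanishes nowhere. We show that these hypotheses are needed only near the frequency of interest. If the spectral density is positive on an interval and agrees there with an absolutely convergent Fourier series, then the spectral densities of the finite predictors converge locally uniformly on that interval. Nothing is assumed about the spectral measure elsewhere, not even Szegő's condition. The spectral densities of the fitted AR models are locally bounded away from zero and infinity on the same interval. They converge locally uniformly to the true density if and only if the partial autocorrelations tend to zero, and we bound the error from above and below. For a regular process with summable covariance, the predictor spectral density has the correct limit at the origin if and only if the spectral density is positive at the origin.

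**Keywords:** stationary time series, autoregressive approximation, spectral density, Baxter's theorem, partial autocorrelation, time average variance constant

## 1. Introduction

In prediction and spectral analysis, a stationary time series is often replaced by the AR model of order $p$ that shares its covariances up to lag $p$. Two spectral densities come with this approximation: that of the best linear predictor based on $p$ past values, and that of the fitted model. This paper concerns their limits at a given frequency as $p\to\infty$. The origin is of particular interest, because the spectral density there is the time average variance constant (TAVC), which determines the asymptotic variance of the sample mean.

Datta Gupta, Mazumdar and Glynn [7] proved that the predictor spectral density converges at the origin if the covariance is summable and the spectral density is positive at every frequency. They also obtained convergence in $L_2$ when the Wold coefficients are summable. Their main tool is Baxter's inequality [4], which in fact yields uniform convergence under the same hypotheses. It requires positivity at every frequency, so it gives nothing at the origin if there is a single spectral zero anywhere.

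Local results are known under smoothness assumptions. Badkov [3] proved convergence inside an interval on which the spectral density is positive and Dini continuous. Bessonov and Nicolau [5, Theorem 2.3] recently weakened this to a Dini type condition on an entropy function at one point. Both theorems assume Szegő's condition, that is, integrability of the logarithm of the spectral density over all frequencies. Neither local hypothesis follows from summability of the covariance (Remark 4.2). Continuity and positivity alone are not sufficient [2, 10].

In this paper both of Baxter's hypotheses are localized, and no global hypothesis replaces them. Suppose that on an interval the spectral measure has a positive density that agrees with an absolutely convergent Fourier series. Elsewhere it may have zeros, gaps or a singular part. Theorem 4.1 bounds the error of the AR spectral density on the interval, from above and below, in terms of the partial autocorrelations. Theorem 4.2 shows that the predictor spectral density always converges there, locally uniformly. Theorem 4.3 replaces the positivity assumption of [7] by positivity at the origin alone, which is also necessary for regular processes.

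The proof rests on one observation. The spectrum outside the interval affects the prediction equations inside it through an oscillating factor. The phase of this factor may be arbitrarily large, but its third derivative is positive and varies by a bounded factor. Section 3 proves an estimate that is uniform over all such phases.

Several ingredients come from earlier work. The equations of Section 3 are those of Adamyan, Arov and Krein [1], and the resolvent formula used for them is of the kind introduced in [14]. Series in odd powers of a Hankel operator were used to represent partial autocorrelations in [6, 13]. Lemma 3.1 belongs to the real-variable form [11] of the Deift–Zhou stationary phase method [9]. Comparing two solutions with the same jump is standard in Riemann–Hilbert analysis, which was applied to Baxter's theorem in [8].

## 2. Preliminaries

Let $\{X_n\}$ be a zero-mean, real, wide sense stationary process with covariance
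$$R_k=\int e^{ik\theta}\,d\mu(\theta),\qquad d\mu=S(\theta)\frac{d\theta}{2\pi}+d\mu_s ,$$
where $\mu_s$ is singular. We normalize $R_0=1$ and assume that $\mu$ has infinite support. A frequency $\theta$ is identified with the point $z=e^{i\theta}$ on the boundary of the unit disk $\mathbb D$.

Let $\overline X_{n,p}=\sum_{k=1}^p b_{k,p}X_{n-k}$ be the best linear predictor of order $p$, and let $\sigma_p^2$ be its mean squared error. Let $\overline X_n$ and $\sigma^2=\lim\sigma_p^2$ be the corresponding quantities for the infinite past. We allow $\sigma=0$. The partial autocorrelations are $\alpha_p=b_{p,p}\in(-1,1)$. Put
$$P_p(z)=\frac1{\sigma_p}\Big(1-\sum_{k=1}^p b_{k,p}z^k\Big),\qquad \alpha_p^*=\sup_{k\ge p/2}|\alpha_k| .$$
The spectral densities of the fitted AR model and of the predictor are, respectively,
$$S_p=|P_p|^{-2},\qquad S_{\overline X_p}=|1-\sigma_pP_p|^2S. \tag{2.1}$$
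We write $S_{\overline X}$ for the spectral density of $\{\overline X_n\}$.

The $P_p$ are the reversed orthonormal polynomials of $\mu$. The following facts about them can be found in [16].

**F 2.1.** $P_p$ has no zeros in $\overline{\mathbb D}$, and $\int|P_p|^2d\mu=\int|P_p|^{-2}\frac{d\theta}{2\pi}=1$. The function $B_p(z)=z^pP_p(1/z)/P_p(z)$ is a finite Blaschke product, and
$$P_p=\frac{1-\alpha_pzB_{p-1}}{\sqrt{1-\alpha_p^2}}\,P_{p-1},\qquad B_p=\frac{zB_{p-1}-\alpha_p}{1-\alpha_pzB_{p-1}} . \tag{2.2}$$
On the unit circle, $|B_p'|=|P_p|^{-2}\sum_{k=0}^{p-1}|P_k|^2$.

**F 2.2** (Geronimus; Khrushchev [15, Theorem 3]). There are analytic functions $s_p:\mathbb D\to\mathbb D$ with
$$s_p=\frac{\alpha_{p+1}+zs_{p+1}}{1+\alpha_{p+1}zs_{p+1}},\qquad G_p(z):=\int\frac{|P_p(e^{it})|^2\,d\mu(t)}{1-e^{-it}z}=\frac1{1-zB_ps_p}. \tag{2.3}$$

**F 2.3** (Szegő; Rakhmanov). One has $\sigma>0$ if and only if $\log S$ is integrable. In that case let $A$ be the outer function with $|A|^2=S$ and $A(0)>0$. Then $P_p\to1/A$ in $\mathbb D$, and $S_{\overline X}=|A-\sigma|^2$ almost everywhere. Whenever $S>0$ almost everywhere, $\alpha_p\to0$.

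For $|a|<1$ and $|u|\le1$ one has $|(a+u)/(1+\bar au)|\le|a|+|u|$. Iterating the recursions for $s_p$ and $B_p$ therefore gives
$$|s_p(z)|+|B_p(z)|\le\frac{2\alpha_p^*}{1-|z|}+|z|^{p/2},\qquad z\in\mathbb D. \tag{2.4}$$

For $\gamma\ge0$, let $\mathcal A_\gamma$ be the algebra of series $\sum c_ke^{ik\theta}$ with $\sum(1+|k|)^\gamma|c_k|<\infty$. Our hypothesis on an open interval $I$ is the following.

**Condition $(\mathrm L_\gamma)$.** $\mu_s(I)=0$, and on $I$ the density $S$ is positive and coincides with an element of $\mathcal A_\gamma$.

If $\sum|R_k|<\infty$, then $(\mathrm L_0)$ holds on every open interval on which $S>0$.

## 3. Hankel equations with an oscillating symbol

In this section functions are defined on $\mathbb R$, and $\hat u$ is the unitary Fourier transform. Let $H^2$ be the Hardy space of the upper half-plane $\mathbb C_+$, and let $\Pi$ be the orthogonal projection of $L_2(\mathbb R)$ onto it. For bounded $\rho$ define the conjugate-linear operator
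$$T[\rho]u=-\Pi(\overline{\rho u}).$$
Its norm on $L_2$ is at most $\|\rho\|_\infty$. For $v\in H^2$,
$$v=T[\rho]u\iff \bar v+\rho u\in H^2. \tag{3.1}$$

Fix $M\ge1$. A real function $\phi\in C^3(\mathbb R)$ is called *admissible* if $\tau:=\inf\phi'''>0$ and $\phi'''\le M\tau$. We then put
$$\Lambda(\phi)=|\phi''(0)|+\tau .$$
Adding an affine function to $\phi$ affects neither admissibility nor $\Lambda$. Constants in this section depend only on $M$.

### 3.1 Estimates for Products of Hankel Operators

Let $\|u\|_*=\|(1+|t|)^{1/4}u\|_2$, and let $\mathcal H$ be the space with norm $\|u\|_*+\|\hat u\|_*$. Since $(1+|t|)^{1/2}$ is an $A_2$ weight, $\Pi$ is bounded for $\|\cdot\|_*$ [12]. By modulation, the Fourier multipliers given by indicators of intervals are uniformly bounded for this norm. Hence multiplying either $u$ or $\hat u$ by the indicator of an interval is bounded on $\mathcal H$, uniformly in the interval.

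**Lemma 3.1.** *Let $\phi$ be admissible with $\Lambda=\Lambda(\phi)\ge1$, and let $\Omega$ be the interval $\{\phi'<0\}$. If $u$ and $v$ lie in the unit ball of $\mathcal H$, then*
$$\|\Pi(e^{-i\phi}u)-1_\Omega e^{-i\phi}u\|_2\le C\Lambda^{-1/64},\qquad|\langle e^{-i\phi}u,v\rangle|\le C\Lambda^{-1/64}.$$

*Proof.* Put $N=\Lambda^{1/16}$ and $\lambda=\Lambda^{1/2}$. Restrict $\hat u$ to $[-N,N]$, invert the transform, and restrict the result to $[-N,N]$. The function $u_N$ so obtained satisfies
$$\|u-u_N\|_2\le N^{-1/4},\qquad \sup|u_N|+\operatorname{Var}u_N\le CN^{3/2},$$
where $\operatorname{Var}$ denotes total variation. Define $v_N$ in the same way.

Split $[-N,N]$ into the sets $Z=\{|\phi'|<\lambda\}$ and $Z_\pm=\{\pm\phi'\ge\lambda\}$. If $\tau\ge\Lambda/(4MN)$, then $(\phi')''\ge\tau$ gives $|Z|\le C(\lambda/\tau)^{1/2}$. Otherwise $|\phi''|\ge\Lambda/2$ on $[-N,N]$, and $|Z|\le4\lambda/\Lambda$. In both cases
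$$|Z|\le CN^{1/2}\Lambda^{-1/4}.$$

Since $\phi'$ is convex, each of $Z_\pm$ is a union of at most two intervals on which $\phi'$ is monotone. Integration by parts gives
$$\Big|\int_{Z_\pm}e^{-i(\phi(t)+\xi t)}u_N(t)\,dt\Big|\le\frac{CN^{3/2}}{\lambda+|\xi|}\qquad\text{for }\pm\xi\ge0 .$$
Thus, up to errors of norm $CN^{3/2}\lambda^{-1/2}$, the projection $\Pi$ annihilates $1_{Z_+}e^{-i\phi}u_N$ and fixes $1_{Z_-}e^{-i\phi}u_N$. The first quantity in the lemma is therefore at most
$$C\big(N^{-1/4}+N^{3/2}\lambda^{-1/2}+N^{3/2}|Z|^{1/2}\big)\le C\Lambda^{-1/64}.$$
The same integration by parts, with $\xi=0$ and amplitude $u_N\bar v_N$, bounds the second by
$$C\big(N^{-1/4}+N^3\lambda^{-1}+N^3|Z|\big)\le C\Lambda^{-1/64}.\qquad\square$$

For $\zeta=x+iy\in\mathbb C_+$, let $q_\zeta(t)=(y/\pi)^{1/2}/(t-\bar\zeta)$. This is a unit vector in $H^2$.

**Lemma 3.2.** *Let $\psi$ be admissible, let $m$ be odd, and let $T_j=T[e^{i(\psi(t)+k_jt)}]$ with arbitrary real $k_1,\dots,k_m$. Then for every real $x$,*
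$$\int_0^\infty|\langle T_1\cdots T_m\,q_{x+iy},\,q_{x+iy}\rangle|\,\frac{dy}y\le C^m .$$

*Proof.* Denote the inner product by $F(y)$. The unitary map $u\mapsto y^{1/2}u(x+y\,\cdot)$ sends $q_{x+iy}$ to $q=\pi^{-1/2}/(t+i)$. Here $|\hat q(\xi)|=\sqrt2\,e^{-\xi}1_{\xi>0}$, and $q\in\mathcal H$. The same map turns $T_j$ into $T[e^{i\phi_j}]$, which we again call $T_j$, where
$$\phi_j(t)=\psi(x+yt)+k_j(x+yt).$$
These phases are admissible and differ by affine functions. They share the value
$$\Lambda=|\psi''(x)|\,y^2+(\inf\psi''')\,y^3 .$$

*Suppose $\Lambda\ge1$.* Let $\ell$ be real and affine, and let $u\in\mathcal H$. By Lemma 3.1,
$$\|T_j(e^{i\ell}u)-e^{-i(\phi_j+\ell)}u_1\|_2\le C\Lambda^{-1/64}\|u\|_{\mathcal H},$$
where $u_1$ is $-\bar u$ times the indicator of an interval. At the next step the curved phases cancel. Indeed $\tilde\ell=\ell+\phi_j-\phi_{j-1}$ is affine, and
$$T_{j-1}(e^{-i(\phi_j+\ell)}u_1)=-\Pi(e^{i\tilde\ell}\bar u_1)=e^{i\tilde\ell}u_2,$$
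where $\hat u_2$ is the transform of $-\bar u_1$ restricted to a half-line. Both $u_1$ and $u_2$ have norm at most $C\|u\|_{\mathcal H}$ in $\mathcal H$.

Start from $q$ and alternate these two steps. Earlier errors do not grow, because each $T_j$ is a contraction on $L_2$. Since $m$ is odd, $T_1\cdots T_mq$ lies within $C^m\Lambda^{-1/64}$ in $L_2$ of a function $e^{-i(\phi_1+\ell)}u$ with $\ell$ affine and $\|u\|_{\mathcal H}\le C^m$. The second estimate of Lemma 3.1 now gives
$$|F(y)|\le C^m\Lambda^{-1/64}. \tag{3.2}$$

*Suppose $\Lambda<1$.* Let $\ell_j$ be the first order Taylor polynomial of $\phi_j$ at $0$, and put $T_j^0=T[e^{i\ell_j}]$. Since $|\phi_j-\ell_j|\le C\Lambda(1+|t|)^3$, we have
$$|e^{i\phi_j}-e^{i\ell_j}|\le C\Lambda^{1/12}(1+|t|)^{1/4}.$$
Hence $\|(T_j-T_j^0)u\|_2\le C\Lambda^{1/12}\|u\|_*$. Also $\|T_j^0u\|_*\le C\|u\|_*$. The identity
$$T_1\cdots T_m-T_1^0\cdots T_m^0=\sum_jT_1\cdots T_{j-1}(T_j-T_j^0)T_{j+1}^0\cdots T_m^0$$
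then shows that replacing every $T_j$ by $T_j^0$ changes $F(y)$ by at most $C^m\Lambda^{1/12}$.

Put $a_j=-\psi'(x)-k_j$. Then $|\widehat{T_j^0u}(\xi)|\le|\hat u(ya_j-\xi)|$. As $m$ is odd, the transform of $T_1^0\cdots T_m^0q$ is bounded in modulus by $|\hat q(ya-\xi)|$, where $a=a_1-a_2+\dots+a_m$ does not depend on $y$. With $a_+=\max(a,0)$, Plancherel's theorem gives
$$|F(y)|\le2ya_+e^{-ya_+}+C^m\Lambda^{1/12}. \tag{3.3}$$

The first term in (3.3) has integral at most $2$ against $dy/y$. Moreover $\Lambda$ increases with $y$, and $dy/y\le d\Lambda/(2\Lambda)$. Integrating (3.2) and (3.3) proves the lemma. $\square$

### 3.2 Boundedness of the Solutions

For $r(t)=\int e^{ikt}c(k)\,dk$ write $\|r\|_{\mathcal F}=\int|c(k)|\,dk$. This norm is submultiplicative and dominates $\|r\|_\infty$.

**Proposition 3.1.** *There is $\epsilon_0=\epsilon_0(M)>0$ with the following property. Let $\rho=e^{i\psi}r$, where $\psi$ is admissible, $r$ has compact support, and $\epsilon=\|r\|_{\mathcal F}\le\epsilon_0$. Then there are analytic functions $f_0,g_0,f_0^+,g_0^+$ on $\mathbb C_+$ such that*
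$$|f_0|+|f_0^+|\le C,\qquad|g_0|+|g_0^+|\le C\epsilon, \tag{3.4}$$
*and, almost everywhere on $\mathbb R$,*
$$f_0^+=\bar f_0+\rho g_0,\qquad g_0^+=\bar g_0+\rho f_0,\qquad|f_0|^2-|g_0|^2=1. \tag{3.5}$$
*If in addition $\|\rho\|_{\mathcal F}\le1/2$, then $|f_0-1|\le\|\rho\|_{\mathcal F}$.*

*Proof.* Take $\epsilon_0\le1/2$, and let $T=T[\rho]$. Since $\rho\in L_2$, the function $T1=-\Pi\bar\rho$ belongs to $H^2$. Define
$$g_0=\sum_{m\text{ odd}}T^m1,\qquad f_0=1+Tg_0,$$
so that $g_0=Tf_0$. Define $f_0^+$ and $g_0^+$ by the first two equations in (3.5). By (3.1), $f_0^+\in1+H^2$ and $g_0^+\in H^2$.

The function $f_0f_0^+-g_0g_0^+-1$ lies in $H^1+H^2$ and has the real boundary values $|f_0|^2-|g_0|^2-1$. It therefore vanishes. This proves (3.5), and also
$$f_0f_0^+-g_0g_0^+=1\quad\text{in }\mathbb C_+. \tag{3.6}$$

Fix $\zeta=x+iy\in\mathbb C_+$, and consider the following elements of $H^2$:
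$$U_0=\frac1{t-\bar\zeta},\qquad U=\frac{f_0\overline{f_0(\zeta)}-g_0\overline{g_0(\zeta)}}{t-\bar\zeta},\qquad\tilde U=\frac{g_0f_0(\zeta)-f_0g_0(\zeta)}{t-\zeta}.$$
By (3.5),
$$\overline{\tilde U}+\rho U=\frac{g_0^+\overline{f_0(\zeta)}-f_0^+\overline{g_0(\zeta)}}{t-\bar\zeta},\qquad\overline{U-U_0}+\rho\tilde U=\frac{f_0^+f_0(\zeta)-g_0^+g_0(\zeta)-1}{t-\zeta}.$$
Both right sides belong to $H^2$, the second by (3.6). So (3.1) gives $\tilde U=TU$ and $U=U_0+T\tilde U$. Thus $U$ and $\tilde U$ are the sums of $T^mU_0$ over even and odd $m\ge0$, respectively.

For $u\in H^2$ we have $\langle u,U_0\rangle=2\pi i\,u(\zeta)$. Applying this to $U$ and $\tilde U$, and using $U_0=(\pi/y)^{1/2}q_\zeta$, we obtain
$$|f_0(\zeta)|^2-|g_0(\zeta)|^2=\sum_{m\text{ even}}\langle T^mq_\zeta,q_\zeta\rangle\ge1-\frac{\epsilon^2}{1-\epsilon^2}\ge\frac12,$$
$$2iy\,(g_0'f_0-f_0'g_0)(\zeta)=\sum_{m\text{ odd}}\langle T^mq_\zeta,q_\zeta\rangle .$$
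Hence $\kappa=g_0/f_0$ is analytic in $\mathbb C_+$, and
$$|\kappa'(\zeta)|\le\frac1y\sum_{m\text{ odd}}|\langle T^mq_\zeta,q_\zeta\rangle| .$$

Also $\kappa(x+iy)\to0$ as $y\to\infty$. Substitute $T=\int\overline{c(k)}\,T[e^{i(\psi(t)+kt)}]\,dk$ in each factor, and integrate $\kappa'$ along a vertical line. Lemma 3.2 and Tonelli's theorem give, for small $\epsilon_0$,
$$|\kappa|\le\sum_{m\text{ odd}}(C\epsilon)^m\le2C\epsilon\le\tfrac12 .$$
On $\mathbb R$ we have $|f_0|^2(1-|\kappa|^2)=1$. This proves (3.4) on $\mathbb R$, and the Poisson formula extends it to $\mathbb C_+$.

Finally, $\|T^m1\|_{\mathcal F}\le\|\rho\|_{\mathcal F}^m$ for $m\ge1$. Summing over even $m\ge2$ gives the last assertion. $\square$

## 4. Finite AR approximations of general stationary sequences

### 4.1 Reduction to an Interval

Assume $(\mathrm L_\gamma)$ on $I$, and let $K\subset I$ be a compact interval of positive length. By subdividing $K$ we may suppose that $|I|<2\pi$. Choose compact intervals
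$$K\subset J_1\subset J_2\subset J\subset I,$$
each in the interior of the next. Let $J^\circ$ be the interior of $J$, and let $J^c$ be its complement on the circle. Fix a smooth function $\chi$ on $\mathbb R$ that equals $1$ on $J_1$ and is supported in $J_2$. In this subsection constants depend only on these choices, on $\gamma$, and on the restriction of $S$ to $I$.

Let $\eta$ be a smooth cutoff supported in $I$, with $0\le\eta\le1$ and $\eta=1$ on $J$. Then $\eta S+1-\eta$ is a positive element of $\mathcal A_\gamma$. By the Wiener–Lévy theorem it equals $|D|^2$, where $D$ is outer and $D^{\pm1}\in\mathcal A_\gamma$. Write
$$V=D/\bar D=\sum_kv_kz^k,\qquad\epsilon_p=p^{-\gamma-1}+\sum_{k\le-p/2}|v_k|,\qquad\delta_p=\alpha_p^*+\epsilon_p .$$
Since $V\in\mathcal A_\gamma$, we have $\epsilon_p=o(p^{-\gamma})$.

We now drop the index $p$ from $P_p,B_p,s_p,G_p$. The contribution of the frequencies outside $J$ is collected in the function
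$$E(z)=\exp\int_{J^c}\frac{e^{it}+z}{e^{it}-z}\,\log\big(1+|P(e^{it})|\big)\frac{dt}{2\pi}.$$
It satisfies $|E|\ge1$ in $\mathbb D$. It is analytic across $J^\circ$ and has modulus one there. Put $L=\log E(0)>0$.

**Lemma 4.1.** *On $J_2$ one has $z^{p+1}E^{-2}=e^{i\psi}$, where $\psi$ is admissible with a constant $M$ that depends only on $J_2$ and $J$.*

*Proof.* For $\theta\in J_2$ take
$$\psi(\theta)=(p+1)\theta-2\int_{J^c}\cot\frac{\theta-t}2\,\log(1+|P|)\frac{dt}{2\pi}.$$
Then
$$\psi'''(\theta)=\int_{J^c}\Big(\frac32\csc^4\frac{\theta-t}2-\csc^2\frac{\theta-t}2\Big)\log(1+|P|)\frac{dt}{2\pi}.$$
The kernel lies between $1/2$ and a constant, so $L/2\le\psi'''\le CL$. Extend $\psi$ to a $C^3$ function on $\mathbb R$ by keeping $\psi'''$ constant on each side of $J_2$. $\square$

Define a function $\rho$ on $\mathbb R$ and a function $Y$ on $\mathbb D$ by
$$\rho=e^{i\psi}\chi\sum_{k<-p-1}v_ke^{ik\theta},\qquad Y=E^{-2}\sum_{k\ge-p-1}v_kz^{p+1+k}.$$
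Then $e^{i\psi}V=\rho+Y$ on $J_1$. Next define the analytic functions
$$h=\frac{PD}E,\qquad f=\frac Gh,\qquad g=sf,\qquad f^+=h-Yg,\qquad g^+=zBh-Yf .$$
We regard them as functions of $\zeta=x+iy$ through $z=e^{i\zeta}$. Let $\mathcal R$ be the rectangle $\{x\in J_1^\circ,\ |y|<1\}$, and let $\mathcal R_+$ be its part with $y>0$.

**Lemma 4.2.** *These five functions are continuous up to $J_1$. On $J_1$,*
$$|h|^2=S/S_p,\qquad h=\bar f+e^{i\psi}Vg,\qquad|f|^2-|g|^2=1, \tag{4.1}$$
$$f^+=\bar f+\rho g,\qquad g^+=\bar g+\rho f . \tag{4.2}$$
*In $\mathcal R_+$,*
$$|h|+|f|+|f^+|\le Cy^{-3/2},\qquad|g|+|g^+|\le C\delta_p\,y^{-\gamma-5/2}. \tag{4.3}$$

*Proof.* On $J$ the measure $|P|^2d\mu$ has the density $|PD|^2\in\mathcal A_0$. Its Cauchy integral $G$ is therefore continuous up to $J^\circ$. The function $2\operatorname{Re}G-1$ is its Poisson integral, so on $J^\circ$
$$G+\bar G-1=|P|^2S=|h|^2.$$
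By definition and (2.3), $G=hf$ and $G-1=zBhg$. This gives the continuity assertion. It also gives
$$|f|^2-|g|^2=\frac{|G|^2-|G-1|^2}{|h|^2}=1 .$$

On $J_1$ we have $zB=z^{p+1}\bar P/P=e^{i\psi}V\bar h/h$. Hence
$$|h|^2=\bar G+(G-1)=\bar h\bar f+e^{i\psi}V\bar hg,$$
and division by $\bar h$ completes (4.1). It follows that
$$zBh=e^{i\psi}V\bar h=\bar g+e^{i\psi}Vf.$$
Substituting $e^{i\psi}V=\rho+Y$ in the formulas for $h$ and $zBh$ gives (4.2).

For each $p$ the functions $(P/E)^{\pm1}$ are bounded and analytic in $\mathbb D$. The boundary modulus of $P/E$ is $|P|$ on $J$ and $|P|/(1+|P|)$ on $J^c$. By F 2.1,
$$\|P/E\|_{H^2(\mathbb D)}^2\le1+1/\min_JS,\qquad\|E/P\|_{H^2(\mathbb D)}\le2 .$$
In $\mathcal R_+$ the quantity $1-|z|$ is comparable to $y$, so $|h|^{\pm1}\le Cy^{-1/2}$. Also $|G|\le C/y$, $|s|\le1$ and $|Y|\le C$. This proves the first bound in (4.3).

Since $|E|\ge1$, we have more precisely $|Y|\le\epsilon_p+C|z|^{p/2}$. The second bound follows from this, from (2.4), and from $|z|^{p/2}=e^{-py/2}\le C(py)^{-\gamma-1}$. $\square$

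### 4.2 Convergence of the Spectral Density on an Interval

**Theorem 4.1.** *Assume $(\mathrm L_\gamma)$ on $I$ for some $\gamma\ge0$. Let $K\subset I$ be a compact interval of positive length, and put*
$$\Delta_p=\max_K\Big|\log\frac{S_p}S\Big| .$$
*Then for all sufficiently large $p$,*
$$\Delta_p\le C\sup_{k\ge p/2}|\alpha_k|+o(p^{-\gamma}),\qquad|\alpha_p|\le\max(\Delta_{p-1},\Delta_p). \tag{4.4}$$
*The constant and the $o$-term do not depend on $\mu$ outside $I$. In particular, the $S_p$ are uniformly bounded away from $0$ and $\infty$ on $K$, and $S_p\to S$ uniformly on $K$ if and only if $\alpha_p\to0$.*

*Proof.* We have $\|e^{-i\psi}\rho\|_{\mathcal F}\le\|\chi\|_{\mathcal F}\,\epsilon_p$. By Lemma 4.1, Proposition 3.1 therefore applies to $\rho$ for large $p$. In $\mathcal R_+$ define
$$W_1=f^+f_0-gg_0^+,\qquad W_1^\#=ff_0^+-g^+g_0,$$
$$W_2=gf_0^+-f^+g_0,\qquad W_2^\#=g^+f_0-fg_0^+ .$$
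When (3.5) and (4.2) are substituted, the terms containing $\rho$ cancel. Almost everywhere on $J_1$ we get
$$W_1=\bar ff_0-g\bar g_0=\overline{W_1^\#},\qquad W_2=g\bar f_0-\bar fg_0=\overline{W_2^\#}. \tag{4.5}$$

For fixed $p$ these four functions are bounded in $\mathcal R_+$. By Morera's theorem, $W_j$ extends analytically to $\mathcal R$, with the value $\overline{W_j^\#(\bar\zeta)}$ for $y<0$. By (3.4) and (4.3),
$$|W_1|\le C|y|^{-a},\qquad|W_2|\le C\delta_p|y|^{-a},\qquad a=\gamma+\tfrac52 .$$
The functions $|W_j|^{1/(2a)}$ are subharmonic, and $|y|^{-1/2}$ is integrable over $\mathcal R$. The mean value inequality on disks therefore gives
$$|W_1|\le C,\qquad|W_2|\le C\delta_p \tag{4.6}$$
on each compact subset of $\mathcal R$, with $C$ depending on the subset.

Since $|f_0|^2-|g_0|^2=1$, the equations (4.5) can be solved for $g$ and $\bar f$:
$$g=W_1g_0+W_2f_0,\qquad\bar f=W_1\bar f_0+W_2\bar g_0 . \tag{4.7}$$
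Thus $|g|\le C\delta_p$ almost everywhere on $K$, and everywhere on $K$ by continuity. By (4.1), $|h|$ lies between the reciprocal numbers $\sqrt{1+|g|^2}\pm|g|$. Hence
$$|\log(S_p/S)|=2\big|\log|h|\big|\le2|g|\le C\delta_p ,$$
which is the first inequality in (4.4).

In particular, the $|P_p|$ are uniformly bounded above and below on $K$. By F 2.1, $|B_{p-1}'|\ge cp$ on $K$ for large $p$. The argument of a Blaschke product increases along the circle, so $zB_{p-1}=1$ at some point of $K$ once $p$ is large. At such a point (2.2) gives
$$\frac{S_p}{S_{p-1}}=\frac{1+\alpha_p}{1-\alpha_p}. \tag{4.8}$$
Therefore $2|\alpha_p|\le\Delta_{p-1}+\Delta_p$. $\square$

For the predictor no condition on the partial autocorrelations is needed.

**Theorem 4.2.** *Assume $(\mathrm L_0)$ on $I$. Then $S_{\overline X}$ has a continuous version on $I$, and $S_{\overline X_p}\to S_{\overline X}$ uniformly on compact subsets of $I$. If $\sigma>0$, then also $P_p\to1/A$ uniformly on these sets.*

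*Proof.* If $\sigma=0$, then $\overline X_n=X_n$. Theorem 4.1 gives $\sigma_pP_p\to0$ uniformly on $K$, and the claim follows from (2.1).

Let $\sigma>0$. Then $\delta_p\to0$ by F 2.3. By F 2.1,
$$L\le\int\log|P|\,\frac{dt}{2\pi}+\int\log\big(1+|P|^{-1}\big)\frac{dt}{2\pi}\le\log\frac1\sigma+1 .$$
Consequently $E^{\pm1}$ is bounded on $\mathcal R$, and $\chi E^{-2}$ is bounded in $C^2(\mathbb R)$, uniformly in $p$. Hence
$$\|\rho\|_{\mathcal F}\le\|\chi E^{-2}\|_{\mathcal F}\,\epsilon_p\to0,$$
and Proposition 3.1 gives $f_0\to1$ uniformly.

By (4.1), (4.6) and (4.7), $h-W_1\to0$ uniformly on $K$. By (4.3), at each point of $\mathcal R_+$ we also have
$$W_1-h=h(f_0-1)-Ygf_0-gg_0^+\to0 .$$
Since $Eh=PD$, F 2.3 shows that $EW_1\to D/A$ in $\mathcal R_+$. The functions $EW_1$ are analytic and locally uniformly bounded in $\mathcal R$. By Vitali's theorem they converge locally uniformly in $\mathcal R$, and the limit is an analytic continuation of $D/A$.

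It follows that $1/A$ is continuous up to $K$ and that $P_p\to1/A$ uniformly on $K$. By (2.1), $S_{\overline X_p}\to|1-\sigma/A|^2S=S_{\overline X}$ uniformly on $K$. $\square$

**Remark 4.1.** If $\sum|R_k|<\infty$, the convergence in Theorem 4.2 is locally uniform on the whole open set $\{S>0\}$. When that set is the entire circle, this contains both convergence theorems for AR approximations in [7].

### 4.3 Convergence of the Spectral Density at the Origin

The value $S_{\overline X}(0)$ below is the essential limit of $S_{\overline X}(\theta)$ as $\theta\to0$.

**Theorem 4.3.** *Let $\sum|R_k|<\infty$.*

*(i) If $S(0)>0$, then*
$$\sum_{k=1}^pb_{k,p}\to1-\frac\sigma{\sqrt{S(0)}},\qquad S_{\overline X_p}(0)\to S_{\overline X}(0)=\big(\sqrt{S(0)}-\sigma\big)^2 .$$
*Moreover, $S_p(0)\to S(0)$ if and only if $\alpha_p\to0$. This is the case whenever $S>0$ almost everywhere.*

*(ii) If the process is regular, that is, if $\sigma>0$, then $S_{\overline X_p}(0)\to S_{\overline X}(0)$ if and only if $S(0)>0$.*

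*Proof.* (i) Condition $(\mathrm L_0)$ holds near the origin. The polynomial $P_p$ is real, positive at $0$ and zero-free on $[0,1]$, so $P_p(1)>0$. Thus
$$1-\sum_{k=1}^pb_{k,p}=\frac{\sigma_p}{\sqrt{S_p(0)}} .$$
If $\sigma>0$, then $S_p(0)\to S(0)$ by Theorem 4.1 and F 2.3. If $\sigma=0$, then $S_p(0)$ is bounded away from zero by Theorem 4.1. In both cases the first limit follows, and (2.1) and Theorem 4.2 give the second.

If $\alpha_p\to0$, then $S_p(0)\to S(0)$ by Theorem 4.1. Conversely, $B_{p-1}(1)=1$, so (4.8) holds at the origin for every $p$. Convergence of $S_p(0)$ to a positive limit therefore forces $\alpha_p\to0$. The last assertion follows from F 2.3.

(ii) Sufficiency is part (i). If $S(0)=0$, then $S_{\overline X_p}(0)=0$ for all $p$. On the other hand $|A|^2=S\to0$ as $\theta\to0$, so $S_{\overline X}(0)=\sigma^2>0$. $\square$

**Remark 4.2.** Let $w(\theta)=2+\sum_{j\ge1}j^{-2}\cos(2^{2^j}\theta)$. Testing against the term with the least $j$ such that $2^j\ge2n$ shows that the mean oscillation of $w$ on an interval of length $2^{-n}$ is at least $c(\log n)^{-2}$ for large $n$. The density $w\cos^2(\theta/2)$ therefore fails the Dini type conditions of [3, 5] at the origin, and its zero at $\pi$ excludes it from [4, 7]. The density $w\exp(-1/\cos^2(\theta/2))$ fails Szegő's condition as well. After normalization, Theorem 4.3 gives $S_p(0)\to S(0)$ for both.

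The hypothesis $S(0)>0$ cannot be dropped for the fitted models either.

**Proposition 4.1.** *There is a regular process with summable covariance such that $S$ vanishes only at the origin and $\limsup_pS_p(0)=\infty$.*

*Proof.* Multiplying $S$ by a constant multiplies $S_p$ by the same constant, so we ignore the normalization of $R_0$. Take smooth even functions $\beta,\omega:\mathbb R\to[0,1]$. Let $\beta\not\equiv0$ be supported in $1\le|t|\le2$, and let $\omega=0$ for $|t|\le1$ and $\omega=1$ for $|t|\ge2$. With $d_j=2^{-100^j}$, put
$$S(\theta)=\sum_{j\ge1}\Big(j^{-2}\beta(\theta/d_j)+d_j^{7/3}\,\omega(\theta/d_j)\Big),\qquad|\theta|\le\pi .$$
The dilates of $\beta$ and $1-\omega$ are bounded in $\mathcal A_0$, so the covariance is summable. Clearly $S(0)=0$. Since $S\ge d_j^{7/3}$ for $|\theta|\ge2d_j$, there are no other zeros and $\log S$ is integrable.

Let $\lambda_p$ be the minimum of $\int|Q|^2d\mu$ over polynomials of degree at most $p$ with $Q(1)=1$. Expansion in orthonormal polynomials gives $1/\lambda_p=\sum_{k\le p}P_k(1)^2$. Therefore
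$$1/S_p(0)=1/\lambda_p-1/\lambda_{p-1}.$$

Fix a large $j$, and put $d=d_j$ and $p=\lceil d^{-1/20}\rceil$. Let $\nu=cj^{-2}d$ be the mass of the term $j^{-2}\beta(\theta/d)$. We first test with $((1+z)/2)^{p-1}$, whose modulus on the circle is at most one. The terms of $S$ with index below $j$ vanish for $|\theta|<d^{1/100}$, and outside that interval the test polynomial is $O(\exp(-c'd^{-3/100}))$. The terms with index above $j$ have total mass $O(d^{100})$. Hence
$$\lambda_p\le\lambda_{p-1}\le\nu+Cd^{7/3}.$$

Now let $Q$ be extremal for $\lambda_p$. The lower bound on $S$ gives $\int_{|\theta|\ge2d}|Q|^2d\theta\le Cd^{-4/3}$. Consequently
$$\|Q\|_\infty^2\le(p+1)\int|Q|^2\frac{d\theta}{2\pi}\le Cp\big(d^{-4/3}+d\,\|Q\|_\infty^2\big),$$
and so $\|Q\|_\infty\le Cp^{1/2}d^{-2/3}$. By Bernstein's inequality, the second derivative of $Q(e^{i\theta})$ is at most $p^2\|Q\|_\infty$ in modulus. The mean of $Q$ against the even weight $\beta(\theta/d)$ is therefore $1+O(p^{5/2}d^{4/3})$. The Cauchy–Schwarz inequality gives
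$$\lambda_p\ge\nu\big(1-Cp^{5/2}d^{4/3}\big).$$
Combining the two bounds,
$$\frac1{S_p(0)}\le\frac{Cp^{5/2}d^{7/3}}{\nu^2}\le Cj^4d^{5/24},$$
which tends to zero as $j\to\infty$. $\square$

## 5. Conclusion

Positivity of the spectral density and absolute convergence of its Fourier series have been shown to act locally. If they hold on an interval free of singular spectrum, the spectral densities of the finite predictors converge there, whatever the spectral measure is elsewhere. The spectral densities of the fitted AR models converge locally uniformly there exactly when the partial autocorrelations tend to zero, with the error bounds (4.4).

For a regular process with summable covariance, a positive TAVC is thus always the limit of the TAVCs of the fitted models. If the TAVC is zero, those of the fitted models may be unbounded. All of these statements concern approximations computed from the true covariances. The additional error caused by estimating the covariances from data has not been considered.
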